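# Nearest and Nearly Nearest Symmetric Matrices with Any Number of Prescribed Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $T$ be a real symmetric $n\times n$ matrix. We seek the closest symmetric matrix $A$ to $T$ with prescribed moments $\mathbf e_1^TA^j\mathbf e_1$, $j=1,\dots,k$, assuming that some symmetric $n\times n$ matrix has these moments. The constraints are not convex. Nevertheless, if $\mathbf e_1$ is a cyclic vector for $T$, then for every $k$ a convex program determines exactly the least trace of a positive semidefinite correction $A-T$. For corrections of arbitrary sign, repeated use of this program comes within a factor $k+1$ of the least Frobenius or spectral distance, whatever the value of $n$. If the eigenvalues of $A$ are also prescribed, a second convex program comes within a factor $7$ in Frobenius norm. Both Frobenius bounds carry over to symmetric generalized doubly stochastic matrices with the same first $k$ moments as a generic real matrix, when they exist.

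The main tool is a converse to Weyl's monotonicity theorem for orthogonal similarities which fix $\mathbf e_1$. With it we also find, for all symmetric $A$ and $T$, the exact trace norm distance from $T$ to the orbit of $A$ under these similarities. It is the supremum of the $\ell^1$ distance between the eigenvalues when the same symmetric block is attached to both matrices at the first coordinate.

*Key words* moments, nearest matrix, generalized doubly stochastic, Lanczos process, Weyl's theorem, Lidskii's theorem, trace norm.

*MSC* 15A42, 15A60, 15B51, 65F18, 90C22

## 1 Introduction

Write $\mathcal S_n$ for the real symmetric $n\times n$ matrices, $\mathbf e_j$ for the $j$th coordinate vector, and $\mathbf e=(1,\dots,1)^T$. The eigenvalues of $A\in\mathcal S_n$ are $\lambda_1(A)\le\dots\le\lambda_n(A)$, and $N_A(x)$ counts those less than $x$. The notation $A\succeq T$ means that $A-T$ is positive semidefinite. The spectral, Frobenius and trace norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$. Given $k\ge1$ and real numbers $s_1,\dots,s_k$, put

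$$\mathcal M=\{A\in\mathcal S_n:\ \mathbf e_1^TA^j\mathbf e_1=s_j,\ j=1,\dots,k\}.$$

We assume throughout that $\mathcal M$ is not empty. The moments $\mathbf e_1^TA^j\mathbf e_1$ are constant on the *orbit*

$$\mathcal O(A)=\{UAU^T:\ U\text{ orthogonal},\ U\mathbf e_1=\mathbf e_1\}.$$

We call $A$ *cyclic* if none of its eigenvectors is orthogonal to $\mathbf e_1$. Cyclic matrices form a dense open subset of $\mathcal S_n$. The orbit of a cyclic matrix consists of all members of $\mathcal S_n$ which share its first $2n-1$ moments.

Our problem is to find a matrix in $\mathcal M$ closest to a given $T$. It comes from the work of Glunt, Hayden and Reams [9], who were motivated by Padé approximation of large linear networks [8]. They asked for the nearest matrix to $T$ which retains the moments of $T$ and is generalized doubly stochastic, meaning $A\mathbf e=A^T\mathbf e=\mathbf e$. One moment is treated in [9] and [4], with nonnegativity as well. Two moments are treated in [10], where the problem ceases to be convex and is solved through a quartic equation. We know of no published method with a global guarantee for general $k$. Surveys of matrix nearness problems are [12] and [16].

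The same problem asks for the least backward error of a tridiagonal matrix computed by the Lanczos process, with the order and starting vector kept fixed. Chen [6] bounds a backward error by enlarging the matrix. Chen and Trogdon [7] keep the order, but perturb the starting vector and assume a regular spectral distribution. Those results bound the effect of rounding, whereas we compare with the best possible correction for arbitrary data.

We require $A$ to be symmetric and allow every $k$. The results are as follows.

* For any $A,T\in\mathcal S_n$, some member of $\mathcal O(A)$ is $\succeq T$ if and only if $\lambda_j(A+t\mathbf e_1\mathbf e_1^T)\ge\lambda_j(T+t\mathbf e_1\mathbf e_1^T)$ for all $j$ and all real $t$ (Theorem 2).
* For cyclic $T$, the least trace of a positive semidefinite correction taking $T$ into $\mathcal M$ is given exactly by a semidefinite program of size polynomial in $n$ (Theorem 4).
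* For cyclic $T$, this gives a member of $\mathcal M$ within a factor $k+1$ of the closest in the Frobenius and spectral norms, and within $2k+1$ in every unitarily invariant norm (Corollary 6).
* For any $A,T\in\mathcal S_n$, the trace norm distance from $T$ to $\mathcal O(A)$ has an exact expression in eigenvalues. For cyclic $A$ and $T$ it is found by one convex program (Theorem 7).
* For cyclic $T$, if the eigenvalues are prescribed as well, the Frobenius factor can be made less than $7$ for all $k$ and $n$ (Theorem 8).

Section 8 applies the Frobenius bounds to generalized doubly stochastic matrices.

Theorems 2 and 7 are the counterparts, for similarities fixing a vector, of two classical facts [5]. The first is Weyl's theorem that $A\succeq T$ implies $\lambda_j(A)\ge\lambda_j(T)$. The second is the inequality of Lidskii and Mirsky,

$$\|\operatorname{diag}(\lambda_j(A)-\lambda_j(T))\|\le\|A-T\|\tag{1}$$

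for unitarily invariant norms, whose Frobenius case is due to Hoffman and Wielandt [13]. When all orthogonal similarities are allowed, both are seen to be sharp by diagonalizing $A$ and $T$ together. That is generally impossible when $\mathbf e_1$ must stay fixed.

We do not impose nonnegativity, and for general $k$ we do not find the exact minimizer among corrections of arbitrary sign. Our statements about convex programs are exact reformulations, and make no claim about bit complexity or rounding errors.

## 2 The phase of a symmetric matrix

Let $B\in\mathcal S_m$ and $\mathbf b\in\mathbb R^m$. For real $x$ which is not an eigenvalue of $B$, put $g(x)=\mathbf b^T(B-xI)^{-1}\mathbf b$ and

$$E_{B,\mathbf b}(x)=\det(B+i\mathbf b\mathbf b^T-xI)=\det(B-xI)\,(1+ig(x)),$$

$$\Phi_{B,\mathbf b}(x)=\pi N_B(x)+\arctan g(x).$$

The *phase* $\Phi_{B,\mathbf b}$ is an argument of the polynomial $E_{B,\mathbf b}$. When $\mathbf b=\mathbf e_1$ we write $g_B$, $E_B$ and $\Phi_B$; these depend only on $\mathcal O(B)$. Relations involving phases are understood to hold for all but finitely many $x$, and arccot takes values in $(0,\pi)$. Since $|\arctan|<\pi/2$,

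$$\Phi_A(x)\le\Phi_T(x)\iff N_A(x)<N_T(x),\ \text{ or }\ N_A(x)=N_T(x)\text{ and }g_A(x)\le g_T(x).\tag{2}$$

Lemma 1 belongs to the classical theory of Prüfer phases and Hermite–Biehler polynomials; compare [3]. We prove it in the form needed later.

**Lemma 1** *(a) The zeros $z_1,\dots,z_m$ of $E_{B,\mathbf b}$ satisfy $\operatorname{Im}z_l\ge0$ and $\sum z_l=\operatorname{tr}B+i\|\mathbf b\|^2$, and*

$$\Phi_{B,\mathbf b}(x)=\sum_l\arg(z_l-x),\qquad \arg\in[0,\pi].$$

*So the phase is nondecreasing, with limits $0$ and $m\pi$. If $B$ is cyclic then $E_B$ has no real zero, and $\Phi_B$ is continuous and strictly increasing.*

*(b) For real $t$ let $\rho_t$ be the increasing homeomorphism of $\mathbb R$ which fixes the multiples of $\pi$ and satisfies $\cot\rho_t(\varphi)=\cot\varphi+t$. Then $\Phi_{B+t\mathbf b\mathbf b^T,\mathbf b}=\rho_t\circ\Phi_{B,\mathbf b}$. If $x$ is an eigenvalue of neither matrix, then*

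$$N_{B+t\mathbf b\mathbf b^T}(x)=\left\lfloor\frac{\Phi_{B,\mathbf b}(x)+\operatorname{arccot}t}{\pi}\right\rfloor.\tag{3}$$

*(c) Let $G(x)=(t+i)\prod_{l=1}^d(z_l-x)$, with $t$ real and $\operatorname{Im}z_l\ge0$. There are $Y\in\mathcal S_d$ and $\mathbf y\in\mathbb R^d$ such that, with $\ell(x)=t-\mathbf y^T(Y-xI)^{-1}\mathbf y$,*

$$G(x)=\det(Y-xI)(\ell(x)+i),\qquad \operatorname{arccot}t+\sum_l\arg(z_l-x)=\pi N_Y(x)+\operatorname{arccot}\ell(x).$$

*In particular, when $t=0$ we have $\prod(z_l-x)=E_{Y,\mathbf y}(x)$.*

**Proof** (a) If $\mathbf u$ is a unit eigenvector of $B+i\mathbf b\mathbf b^T$ for $z_l$, then $\operatorname{Im}z_l=|\mathbf b^T\mathbf u|^2$. This vanishes only if $\mathbf u$ is an eigenvector of $B$ orthogonal to $\mathbf b$. For fixed $x$, the two expressions for the phase are arguments of the same nonzero number. They are continuous in $\mathbf b$ and agree at $\mathbf b=\mathbf 0$, so they always agree.

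(b) As $t$ varies, $E_{B+t\mathbf b\mathbf b^T,\mathbf b}(x)=\det(B-xI)(1+tg(x)+ig(x))$ stays nonzero and keeps its imaginary part, and $\sum\arg(z_l-x)$ varies continuously. This gives the first formula. The second follows because $N_B=\lfloor\Phi_{B,\mathbf b}/\pi+\frac12\rfloor$ for every pair, and $\rho_t(j\pi-\operatorname{arccot}t)=(j-\frac12)\pi$.

(c) A real zero can be made a diagonal entry of $Y$, with a zero in the corresponding entry of $\mathbf y$. So suppose there are none. Then $\Psi(x)=\operatorname{arccot}t+\sum\arg(z_l-x)$ is a continuous increasing argument of $G$, with total increase $d\pi$. The zeros of $\operatorname{Im}G$ are therefore the $d$ points $\eta_l$ where $\Psi(\eta_l)=l\pi$. Take $Y=\operatorname{diag}(\eta_l)$. The function $\ell=\operatorname{Re}G/\operatorname{Im}G=\cot\Psi$ decreases between its poles and tends to $t$ at infinity, so it has the form $t-\sum y_l^2/(\eta_l-x)$. Both identities follow. ■

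## 3 Orbits which contain a matrix above $T$

In this section $A_t$ stands for $A+t\mathbf e_1\mathbf e_1^T$. Theorem 2 allows us to replace a matrix inequality with an unknown orthogonal factor by an inequality between two functions of one variable.

**Theorem 2** *For $A,T\in\mathcal S_n$ the following are equivalent.*

*(i) Some $Z\in\mathcal O(A)$ satisfies $Z\succeq T$.*

*(ii) $\lambda_j(A_t)\ge\lambda_j(T_t)$ for all $j$ and all real $t$.*

*(iii) $\Phi_A\le\Phi_T$.*

**Proof** Weyl's theorem shows that (i) implies (ii), and (3) shows that (iii) implies (ii). If (iii) fails, there are $j$ and $t$ with $\Phi_T<j\pi-\operatorname{arccot}t<\Phi_A$ on some interval. There $N_{A_t}>N_{T_t}$ by (3), so (ii) fails.

We show that (ii) implies (i) by induction on $n$, the case $n=1$ being clear. For $n\ge2$ it suffices to prove

$$\max_{Z\in\mathcal O(A)}\lambda_1(Z-T)\ \ge\ \inf_{j,t}\big(\lambda_j(A_t)-\lambda_j(T_t)\big).\tag{4}$$

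Both sides are continuous in $(A,T)$ by (1), so we need only consider a dense set of pairs. Let both matrices be cyclic, and write $A=\begin{bmatrix}a&\mathbf b^T\\ \mathbf b&B\end{bmatrix}$. Then $B$ has simple eigenvalues $\mu_l$, and $\mathbf b$ has nonzero coordinates $b_l$ in an orthonormal eigenbasis of $B$. The eigenvalues of $A_t$ solve $a+t-\lambda=\sum b_l^2/(\mu_l-\lambda)$. As $t\to\pm\infty$ they are

$$\mu_l-\frac{b_l^2}{t}+O(t^{-2})\quad(1\le l<n),\qquad t+a+\frac{\|\mathbf b\|^2}{t}+O(t^{-2}),$$

and those of $T_t$ have the same form. So for large $|t|$ the differences in (4) are $n$ functions of the form $c+c'/t+O(t^{-2})$, each of which occurs for both signs of $t$. After scaling $\mathbf b$ slightly, every $c'$ is nonzero. Each function then takes values below its limit $c$, so the infimum in (4) is attained at some $j$ and some finite $t_0$.

Replace $A$ by $A_{t_0}-\lambda_j(A_{t_0})I$ and $T$ by $T_{t_0}-\lambda_j(T_{t_0})I$. Both matrices remain cyclic, and both sides of (4) change by the same amount. Now the infimum is $0$, it is attained at $t=0$, and $\lambda_j(A)=\lambda_j(T)=0$. In particular (ii) holds, and hence (iii).

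The derivative of the simple eigenvalue $\lambda_j(A_t)$ is the square of the first entry of its unit eigenvector. Since $t=0$ is a minimum, this derivative has the same value $w\in(0,1)$ for $A$ and for $T$. Hence there are orthogonal $V$ and $W$ with

$$V^TAV=0\oplus A',\qquad W^TTW=0\oplus T',\qquad V^T\mathbf e_1=W^T\mathbf e_1=\sqrt w\,\mathbf e_1+\sqrt{1-w}\,\mathbf e_2.$$

We have $N_A-N_{A'}=N_T-N_{T'}$, and

$$g_A(x)=-\frac wx+(1-w)g_{A'}(x),\qquad g_T(x)=-\frac wx+(1-w)g_{T'}(x).$$

By (2), $\Phi_{A'}\le\Phi_{T'}$. By induction there is an orthogonal $U'$ with $U'\mathbf e_1=\mathbf e_1$ and $U'A'U'^T\succeq T'$. Then $U=W(1\oplus U')V^T$ fixes $\mathbf e_1$ and $UAU^T\succeq T$, which proves (4). ■

The proof is constructive. Under (ii), and for any $\eta>0$, it produces $U$ with $UAU^T\succeq T-\eta I$ by $n-1$ deflations. Each needs a small perturbation and a minimization over $j$ and the single variable $t$.

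## 4 The closest matrix above $T$ with $k$ prescribed moments

Let $m\ge1$. Call $\Theta:\mathbb R\to\mathbb R$ an *obstacle* if it is continuous and nondecreasing, with $0\le\Theta(-\infty)<\pi$ and $\Theta(+\infty)=m\pi$. Consider the following program, whose unknown is a polynomial $E(x)=(-x)^m+c_1(-x)^{m-1}+\dots+c_m$ with complex coefficients:

$$\text{minimize }\operatorname{Re}c_1\quad\text{subject to}\quad\operatorname{Im}\big(e^{i\Theta(x)}\,\overline{E(x)}\big)\ge0\ \text{ for all }x\in\mathbb R.\tag{5}$$

The constraints are linear inequalities in the real and imaginary parts of the coefficients. They say that $E(x)$ is zero or has an argument in $[\Theta(x)-\pi,\Theta(x)]$. Lemma 3 is the source of the convexity. It shows that these inequalities force $E$ to come from a symmetric matrix, and that a matrix of least trace never has its phase more than $\pi$ below the obstacle.

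**Lemma 3** *Let $\Theta$ be an obstacle.*

*(a) Every $E$ which is feasible for (5) equals $E_{B,\mathbf b}$ for a pair with $\Phi_{B,\mathbf b}\le\Theta$.*

*(b) Suppose that $\Phi_{B,\mathbf b}\le\Theta$, and that $\operatorname{tr}B$ is least among all pairs with this property and the same $\|\mathbf b\|$. Then $E_{B,\mathbf b}$ is feasible for (5).*

**Proof** (a) Where $E(x)\ne0$, let $\varphi(x)$ be its argument in $[\Theta(x)-\pi,\Theta(x)]$. This function is continuous except at the real zeros of $E$, where it jumps by at most $\pi$ in absolute value. The leading term of $E$ and the limits of $\Theta$ force $\varphi(-\infty)=0$ and $\varphi(+\infty)=m\pi$.

Let $E$ have $m_+$ zeros above the real axis and $m_-$ below it, counted with multiplicity, and $m_0$ distinct real zeros. Adding their contributions to the increase of $\varphi$ gives $m\le m_+-m_-+m_0$. But $m_++m_-+m_0\le m$. So $m_-=0$, the real zeros are simple, and each jump is $+\pi$. Thus $\varphi(x)=\sum\arg(z_l-x)$, and parts (a) and (c) of Lemma 1 apply.

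(b) Write $\Phi=\Phi_{B,\mathbf b}$. It is enough to show that $\Phi\ge\Theta-\pi$. Suppose that $\Phi(x_0)+\pi<\Theta(x_0)$ at a point $x_0$ which is not an eigenvalue of $B$.

If $\mathbf b=\mathbf 0$, then $\Phi=\pi N_B$ and $B$ has an eigenvalue greater than $x_0$. Moving the least such eigenvalue down to $x_0$ lowers the trace and keeps the phase below $\Theta$, which is a contradiction.

If $\mathbf b\ne\mathbf 0$, we may move $x_0$ slightly so that $g(x_0)\ne0$. Put $t=-1/g(x_0)$, $C=B+t\mathbf b\mathbf b^T$ and $\tilde\Theta=\rho_t\circ\Theta$. Then $x_0$ is a simple eigenvalue $\lambda_j$ of $C$. The phase $\Phi_{C,\mathbf b}=\rho_t\circ\Phi$ is at most $\tilde\Theta$. It is continuous at $x_0$, where $N_C$ passes from $j-1$ to $j$, so its value there is $(j-\frac12)\pi$. Since $\rho_t(\varphi+\pi)=\rho_t(\varphi)+\pi$, we get

$$(j+\tfrac12)\pi<\tilde\Theta(\lambda_j)\le m\pi.$$

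So $j<m$, and there is $\eta>0$ with $\tilde\Theta(\lambda_j-\eta)\ge(j+\frac12)\pi$.

Work in an orthonormal eigenbasis of $C$. Form a new pair $(C',\mathbf b')$ by replacing the eigenvalue $\lambda_j$ with $\lambda_j-\eta$, and the coordinates $(b_j,b_{j+1})$ with $\big(0,\sqrt{b_j^2+b_{j+1}^2}\big)$. Outside $[\lambda_j-\eta,\lambda_{j+1}]$ the counting function is unchanged, and $g$ changes by

$$b_j^2\left(\frac1{\lambda_{j+1}-x}-\frac1{\lambda_j-x}\right)\le0.$$

Inside this interval $N_{C'}\le j$, so the new phase is less than $(j+\frac12)\pi$. Hence $\Phi_{C',\mathbf b'}\le\tilde\Theta$. By Lemma 1(b), the pair $(C'-t\mathbf b'\mathbf b'^T,\mathbf b')$ has phase at most $\Theta$. It has $\|\mathbf b'\|=\|\mathbf b\|$ and trace $\operatorname{tr}B-\eta$, which is again a contradiction. ■

We now bring in the moments, using standard facts about the Lanczos process [11]. Every orbit contains a tridiagonal matrix with diagonal $a_1,a_2,\dots$ and off-diagonal $\beta_1,\beta_2,\ldots\ge0$. Until a zero $\beta$ occurs, the first $j$ moments and the first $j$ terms of the list $a_1,\beta_1,a_2,\beta_2,\dots$ determine each other. Terms after a zero $\beta$ affect no moment.

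Consequently $s_1,\dots,s_k$ determine a tridiagonal matrix $J$ of some order $r\ge1$, with $\beta_1,\dots,\beta_{r-1}>0$, such that $\mathcal M$ is the union of the orbits of

$$A(B,\mathbf b)=\begin{bmatrix}J&\mathbf e_r\mathbf b^T\\ \mathbf b\mathbf e_r^T&B\end{bmatrix},\qquad B\in\mathcal S_m,\quad m=n-r.$$

Here either $\mathbf b$ is arbitrary, or its length $\|\mathbf b\|=\beta_r\ge0$ is prescribed. If $r=n$ then $\mathcal M=\mathcal O(J)$, the trace is constant on $\mathcal M$, and Theorem 2 already solves the problem of this section. So let $r<n$.

Put $\beta_0=1$. For real $x$ define an increasing homeomorphism $h_{j,x}$ of $\mathbb R$ by continuous extension of

$$h_{j,x}(l\pi+\arctan g)=l\pi+\operatorname{arccot}\frac{a_j-x-g}{\beta_{j-1}^2},\qquad l\in\mathbb Z,\ g\in\mathbb R.$$

Suppose $C=\begin{bmatrix}a_j&\mathbf b^T\\ \mathbf b&B\end{bmatrix}$. The Schur complement of $B-xI$ in $C-xI$ is $\sigma=a_j-x-g(x)$. So $g_C(x)=1/\sigma$, and $N_C(x)-N_B(x)$ is $1$ or $0$ according as $\sigma$ is negative or positive. This says that $\Phi_{C,\beta_{j-1}\mathbf e_1}(x)=h_{j,x}(\Phi_{B,\mathbf b}(x))$. Applying it $r$ times gives

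$$\Phi_{A(B,\mathbf b)}(x)=h_{1,x}\circ\dots\circ h_{r,x}\big(\Phi_{B,\mathbf b}(x)\big).\tag{6}$$

For cyclic $T$ define

$$\Omega(x)=h_{r,x}^{-1}\circ\dots\circ h_{1,x}^{-1}\big(\Phi_T(x)\big),\qquad\Theta(x)=\min\Big\{m\pi,\ \inf_{y\ge x}\Omega(y)\Big\}.\tag{7}$$

The function $\Omega$ is continuous and bounded, so $\Theta$ is continuous and nondecreasing. Each $h_{j,x}^{-1}$ maps $(-\infty,\pi)$ into $(-\infty,\pi/2)$, so $\Theta(-\infty)\le\pi/2$.

**Theorem 4** *Let $T\in\mathcal S_n$ be cyclic, let $r<n$, and let $\Theta$ be given by (7). If $\|\mathbf b\|=\beta_r$ is prescribed, add the constraint $\operatorname{Im}c_1=\beta_r^2$ to (5). Then $\mathcal M$ contains a matrix $\succeq T$ if and only if $\Theta$ is an obstacle and (5) is feasible. In that case (5) attains its minimum $\gamma$, and*

$$\min\{\|A-T\|_{\rm tr}:\ A\in\mathcal M,\ A\succeq T\}=\gamma+\operatorname{tr}J-\operatorname{tr}T.$$

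*Every optimal $E$ equals $E_{B,\mathbf b}$ for a pair such that the orbit of $A(B,\mathbf b)$ contains a minimizer. Moreover, (5) can be written as a semidefinite program with $O(n)$ blocks of order $O(n)$.*

**Proof** By Theorem 2 and (6), the orbit of $A(B,\mathbf b)$ contains a matrix $\succeq T$ exactly when $\Phi_{B,\mathbf b}\le\Omega$. The phase is nondecreasing and at most $m\pi$, so this is equivalent to $\Phi_{B,\mathbf b}\le\Theta$. The trace norm distance from such a matrix to $T$ is $\operatorname{tr}B+\operatorname{tr}J-\operatorname{tr}T$.

Suppose $\Theta$ is an obstacle. Since $c_1=\operatorname{tr}B+i\|\mathbf b\|^2$, Lemma 3(a) turns each feasible $E$ into a matrix $A\in\mathcal M$ with $A\succeq T$, at distance $\operatorname{Re}c_1+\operatorname{tr}J-\operatorname{tr}T$.

Conversely, suppose that some $A\in\mathcal M$ is $\succeq T$. By compactness there is one of least trace. Its pair satisfies $\Phi_{B,\mathbf b}\le\Theta$, so $\Theta$ is an obstacle, and $E_{B,\mathbf b}$ is feasible by Lemma 3(b). This proves everything except the last sentence.

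For that sentence, define polynomials in the real variable $x$ by $D_0=E_T$ and

$$D_j=(1+i(a_j-x))\operatorname{Im}D_{j-1}-i\beta_{j-1}^2\operatorname{Re}D_{j-1}.$$

None has a real zero. If $\varphi$ is an argument of $D_{j-1}(x)$, then $h_{j,x}^{-1}(\varphi)$ is an argument of $D_j(x)$. Hence $\Omega$ is a continuous argument of $D_r$, which has degree less than $2n$, and $\Omega'=\operatorname{Im}(D_r'\overline{D_r})/|D_r|^2$ changes sign $O(n)$ times.

So $\mathbb R$ splits into $O(n)$ intervals, on each of which $\Theta$ is constant or equal to $\Omega$. Their endpoints are roots of polynomials in one variable. Where $\Theta=\Omega$ we may replace $e^{i\Theta}$ by $D_r$ in (5). On every interval the constraint then says that a real polynomial of degree less than $3n$, with coefficients affine in the unknowns, is nonnegative. By the Markov–Lukács representation as a weighted sum of squares, this is a semidefinite constraint with at most two blocks of order $O(n)$; see [15]. ■

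For example, take $T=\begin{bmatrix}0&1\\1&0\end{bmatrix}$ and $k=2$, with $a_1=a>0$ and $\beta_1=\beta>0$. Then $E=c+i\beta^2-x$, and (5) requires $(1-ax)(c-x)+\beta^2x\ge0$ for $x\le1/a$. The least such $c$ is $(\beta-1)^2/a$, which is indeed the least $c$ with $\begin{bmatrix}a&\beta\\ \beta&c\end{bmatrix}\succeq T$.

## 5 A nearly closest symmetric matrix with $k$ prescribed moments

To allow corrections of either sign, we apply Section 4 to $T-\varepsilon I$. The shift appears to add $n\varepsilon$ to the trace, but the first $k$ moments detect it only on a subspace of dimension at most $\kappa=\lceil k/2\rceil$. For $\varepsilon>0$ put

$$f(\varepsilon)=\min\{\operatorname{tr}F:\ F\succeq0,\ T-\varepsilon I+F\in\mathcal M\},\qquad\delta=\min_{Z\in\mathcal M}\|Z-T\|_2,$$

where $f(\varepsilon)=\infty$ if there is no such $F$.

**Theorem 5** *Let $T\in\mathcal S_n$. If $\varepsilon\ge\delta$ then $f(\varepsilon)\le2\kappa\varepsilon$. Conversely, if $f(\varepsilon)\le2\kappa\varepsilon$, then a minimizing $F$ yields explicitly a matrix $A\in\mathcal M$ with*

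$$\|A-T\|_2\le k\varepsilon,\qquad\|A-T\|_F\le\sqrt{k(k+1)}\,\varepsilon,\qquad\|A-T\|_{\rm tr}\le2k\varepsilon.$$

**Proof** Let $Z=T-\varepsilon I+F\in\mathcal M$ with $F\succeq0$, and let $\mathcal K$ be the span of $\mathbf e_1,Z\mathbf e_1,\dots,Z^{\kappa-1}\mathbf e_1$. A symmetric matrix $A$ which agrees with $Z$ on $\mathcal K$ satisfies $A^j\mathbf e_1=Z^j\mathbf e_1$ for $j\le\kappa$. It therefore has the same first $2\kappa$ moments as $Z$, and lies in $\mathcal M$.

Let $\Pi$ be the orthogonal projector onto $F^{1/2}\mathcal K$, and put $F'=F^{1/2}\Pi F^{1/2}$. (The difference $F-F'$ is a shorted operator in the sense of [2].) Then $0\preceq F'\preceq F$, the rank of $F'$ is at most $\kappa$, and $F'$ agrees with $F$ on $\mathcal K$. Hence $T-\varepsilon I+F'\in\mathcal M$.

If $\varepsilon\ge\delta$, take $Z$ closest to $T$ in spectral norm. Then $0\preceq F\preceq2\varepsilon I$, and so $f(\varepsilon)\le\operatorname{tr}F'\le2\kappa\varepsilon$.

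Conversely, suppose $\operatorname{tr}F\le2\kappa\varepsilon$. Let $\Pi'$ be the orthogonal projector onto $\mathcal K+\operatorname{range}F'$, which has dimension at most $2\kappa$, and put

$$A=T+F'-\varepsilon\Pi'.$$

This agrees with $Z$ on $\mathcal K$, so $A\in\mathcal M$. The matrix $A-T$ vanishes on the kernel of $\Pi'$. On the range of $\Pi'$ it has eigenvalues $f_l-\varepsilon$, where $f_l\ge0$ and $\sum f_l\le2\kappa\varepsilon$. A convex function on this simplex is largest at a vertex. Therefore each unitarily invariant norm of $A-T$ is at most that of a matrix with one singular value $(2\kappa-1)\varepsilon$, at most $2\kappa-1$ further singular values $\varepsilon$, and the rest zero. Since $2\kappa-1\le k$, the three bounds follow. ■

When $T$ is cyclic so is $T-\varepsilon I$, and Section 4 evaluates $f(\varepsilon)$.

**Corollary 6** *Let $T\in\mathcal S_n$ be cyclic, with $T\notin\mathcal M$, and let $A_0$ be any member of $\mathcal M$. Solving the problem of Section 4 a total of $O(1+\log(k\|A_0-T\|_2/\delta))$ times gives $A\in\mathcal M$ such that, for all $Z\in\mathcal M$,*

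$$\|A-T\|_F\le(k+1)\|Z-T\|_2\qquad\text{and}\qquad\|A-T\|_{\rm tr}\le(2k+1)\|Z-T\|_2.$$

*In particular $A$ is within a factor $k+1$ of the closest in the spectral and Frobenius norms, and within a factor $2k+1$ in every unitarily invariant norm.*

**Proof** Say that $\varepsilon$ passes if $f(\varepsilon)\le2\kappa\varepsilon$. By Theorem 5, every value which fails is less than $\delta$. Start from the passing value $\|A_0-T\|_2$ and halve it until it fails. Then bisect, keeping a failing lower endpoint and a passing upper endpoint $\varepsilon$, until their ratio is at most $\sqrt{1+1/k}$. Now $\varepsilon\le\sqrt{1+1/k}\,\delta$, and Theorem 5 gives the two bounds. For the last statement, a unitarily invariant norm scaled so that $\|\mathbf e_1\mathbf e_1^T\|=1$ lies between the spectral and trace norms. ■

## 6 The closest matrix in an orbit

When all the moments of a cyclic matrix are prescribed, $\mathcal M$ is a single orbit. For an orbit we can solve the trace norm problem exactly, with no restriction on the sign of the correction.

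A *load* of order $d\ge0$ is a triple $L=(t,\mathbf y,Y)$ with $t\in\mathbb R$, $\mathbf y\in\mathbb R^d$ and $Y\in\mathcal S_d$. Attaching it to $A$ gives

$$A^L=\begin{bmatrix}A+t\mathbf e_1\mathbf e_1^T&\mathbf e_1\mathbf y^T\\ \mathbf y\mathbf e_1^T&Y\end{bmatrix}.$$

In network terms, a second network has been connected at the port $\mathbf e_1$. Theorem 7 says that the natural frequencies under such connections detect the whole distance between two networks. The duality argument is patterned on the classical duality between one-sided approximation and quadrature [14].

**Theorem 7** *For all $A,T\in\mathcal S_n$,*

$$\min_{Z\in\mathcal O(A)}\|Z-T\|_{\rm tr}=\sup_L\sum_j|\lambda_j(A^L)-\lambda_j(T^L)|,\tag{8}$$

*and loads of order at most $n-1$ suffice. If $A$ and $T$ are cyclic, the common value is $2\gamma-\operatorname{tr}A-\operatorname{tr}T$, where $\gamma$ is the minimum of (5) with $m=n$, $\Theta=\min(\Phi_A,\Phi_T)$ and the added constraint $\operatorname{Im}c_1=1$.*

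**Proof** If $Z\in\mathcal O(A)$, then $Z^L$ is orthogonally similar to $A^L$, and $Z^L-T^L=(Z-T)\oplus0$. So by (1) the left side of (8) is at least the right side. Also by (1), both sides are continuous in $(A,T)$, with or without the bound on the order of the load. We may therefore assume that $A$ and $T$ are cyclic. Then $\Theta$ is a strictly increasing obstacle, with limits $0$ and $n\pi$.

*Step 1: the minimum.* For any $Z\in\mathcal S_n$,

$$\|Z-T\|_{\rm tr}=\min\{\operatorname{tr}(C-Z)+\operatorname{tr}(C-T):\ C\succeq Z,\ C\succeq T\}.$$

Indeed the triangle inequality gives one direction, and equality holds when $C-T$ is the positive part of $Z-T$. By Theorem 2, a matrix has phase at most $\Theta$ exactly when some $C$ in its orbit satisfies $C\succeq T$ and $C\succeq Z$ for some $Z\in\mathcal O(A)$. The least trace of such a $C$ is attained, by compactness, and it equals $\gamma$ by Lemma 3. So the left side of (8) is $2\gamma-\operatorname{tr}A-\operatorname{tr}T$. Each optimal polynomial is $E_C$ with $C\succeq T$ and $\operatorname{tr}C=\gamma$, so the optimal polynomials form a bounded set.

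*Step 2: the dual program.* Fix $\eta>0$. We claim that finitely many of the constraints in (5) already force $\operatorname{Re}c_1\ge\gamma-\eta$. Otherwise take increasing finite sets of points with dense union, and for each a polynomial which satisfies the constraints there and has $\operatorname{Re}c_1<\gamma-\eta$. A limit point of these polynomials would be feasible with objective less than $\gamma$. If instead they tend to infinity, the segments joining them to an optimal polynomial accumulate on a ray of optimal polynomials. Both are impossible.

The resulting linear program has $2n-1$ real unknowns. A basic optimal solution of its dual gives points $x_1<\dots<x_q$ with $q\le2n-1$, weights $\sigma_j>0$, and $\gamma'\ge\gamma-\eta$, such that

$$\operatorname{Re}c_1-\sum_j\sigma_j\operatorname{Im}\big(\zeta_j\overline{E(x_j)}\big)=\gamma',\qquad\zeta_j=e^{i\Theta(x_j)},\tag{9}$$

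for every $E$ with $\operatorname{Im}c_1=1$. Varying $c_2,\dots,c_n$ and $\operatorname{Re}c_1$ shows that, for some real $t$,

$$\sum_j\sigma_j\zeta_j(-x_j)^l=0\quad(0\le l\le n-2),\qquad\sum_j\sigma_j\zeta_j(-x_j)^{n-1}=-t+i.$$

Put

$$\omega(x)=\prod_j(x_j-x),\qquad G(x)=-\omega(x)\sum_j\frac{\sigma_j\overline{\zeta_j}}{x_j-x}.$$

Expansion at infinity shows that the polynomial $G$ has leading term $(t+i)(-x)^d$, where $d=q-n$. Thus $0\le d\le n-1$. Also $G(x_j)=-\sigma_j\overline{\zeta_j}\prod_{l\ne j}(x_l-x_j)$ is nonzero and has argument $\psi_j=j\pi-\Theta(x_j)$.

*Step 3: the load.* Let $z_l$ be the zeros of $G$, and put $\Psi(x)=\operatorname{arccot}t+\sum\arg(z_l-x)$, with $\arg\in(-\pi,\pi]$. Each term of the sum is monotone with total variation $\pi$. Set $x_0=-\infty$, $x_{q+1}=+\infty$, $\psi_0=\operatorname{arccot}t$ and $\psi_{q+1}=\psi_0+d\pi$. Then $\Psi(x_j)\equiv\psi_j\pmod{2\pi}$ for $0\le j\le q+1$.

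Every increment $\theta_j=\psi_{j+1}-\psi_j$ is less than $\pi$. For $1\le j<q$ this holds because $\Theta$ is strictly increasing, and the other two are

$$\theta_0=\pi-\Theta(x_1)-\psi_0,\qquad\theta_q=\psi_0-(n\pi-\Theta(x_q)).$$

The increment $\Delta_j=\Psi(x_{j+1})-\Psi(x_j)$ is congruent to $\theta_j$ modulo $2\pi$. Hence $|\Delta_j|\ge\theta_j$, with equality only if $\Delta_j=\theta_j$. But $\sum|\Delta_j|\le d\pi=\sum\theta_j$, so $\Delta_j=\theta_j$ for all $j$. Thus $\Psi$ increases by $d\pi$ in total, which means that no $z_l$ lies below the real axis. We also obtain

$$\Theta(x_j)+\Psi(x_j)=j\pi,\qquad j=1,\dots,q.\tag{10}$$

Let $L=(t,\mathbf y,Y)$ and $\ell$ be given by Lemma 1(c) for $G$.

*Step 4: the eigenvalues.* The Schur complement of $Y-xI$ in $A^L-xI$ is $A+\ell(x)\mathbf e_1\mathbf e_1^T-xI$. Additivity of inertia, (3) and Lemma 1(c) give

$$N_{A^L}(x)=\left\lfloor\frac{\Phi_A(x)+\Psi(x)}\pi\right\rfloor,$$

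and likewise for $T$. Therefore $\min(N_{A^L},N_{T^L})=\lfloor(\Theta+\Psi)/\pi\rfloor$. Since $\Theta+\Psi$ is strictly increasing, (10) shows that

$$x_j=\max\{\lambda_j(A^L),\lambda_j(T^L)\},\qquad j=1,\dots,q.$$

The same Schur complement gives $\det(T^L-xI)=\operatorname{Im}(G(x)E_T(x))$. Taking partial fractions,

$$\frac{\det(T^L-xI)}{\omega(x)}=1+\sum_j\frac{\sigma_j\operatorname{Im}\big(\zeta_j\overline{E_T(x_j)}\big)}{x_j-x}.$$

Comparing coefficients of $1/x$, and using (9) with $E=E_T$, we find $\operatorname{tr}T^L-\sum x_j=\operatorname{tr}T-\gamma'$. That is, $\sum x_j=\gamma'+t+\operatorname{tr}Y$. Hence

$$\sum_j|\lambda_j(A^L)-\lambda_j(T^L)|=2\sum_jx_j-\operatorname{tr}A^L-\operatorname{tr}T^L=2\gamma'-\operatorname{tr}A-\operatorname{tr}T.$$

This is within $2\eta$ of the left side of (8), and $\eta$ was arbitrary. ■

For cyclic $A$ and $T$, Step 1 also identifies a closest matrix. Let $E_C$ solve (5). Theorem 2 gives orthogonal $U_1,U_2$ fixing $\mathbf e_1$ with $U_1CU_1^T\succeq T$ and $U_2CU_2^T\succeq A$. Then $U_1U_2^TAU_2U_1^T$ attains the minimum in (8).

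## 7 A nearly closest symmetric matrix with prescribed moments and eigenvalues

In Frobenius norm the dependence on $k$ disappears if the eigenvalues are also given, for instance when the poles of $T$ are to be kept. Let $\mathcal M_\alpha$ consist of the members of $\mathcal M$ with eigenvalues $\alpha_1\le\dots\le\alpha_n$, and put $\Gamma=\operatorname{diag}(\alpha_j)$. Write the cyclic matrix $T$ as $V\Lambda V^T$, where $V$ is orthogonal, $\Lambda=\operatorname{diag}(\tau_j)$ with $\tau_1<\dots<\tau_n$, and $\mathbf v=V^T\mathbf e_1$ has positive entries.

Consider real matrices $P=(p_{jl})$, with entries of either sign, whose column sums are $v_l^2$ and whose row sums $\nu_j$ satisfy

$$\nu_j\ge0,\qquad\sum_j\nu_j\alpha_j^l=s_l\quad(l=1,\dots,k).$$

Among them we minimize the convex function

$$\mathcal E(P)=\sum_{j\ne l}\frac{(\tau_j-\tau_l)^2p_{jl}^2}{\nu_jv_l^2},\tag{11}$$

where $0/0=0$ and $c/0=\infty$ for $c>0$. Its sublevel sets are compact. Dropping orthogonality while keeping row and column sums is a device familiar from graph matching [1]. Here a Cayley transform restores orthogonality at bounded cost.

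**Theorem 8** *Let $T\in\mathcal S_n$ be cyclic, let $\mathcal M_\alpha$ be nonempty, and let $P$ minimize (11). Put $w_j=\sqrt{\nu_j}$ and*

$$K=\left(\frac{p_{jl}-p_{lj}}{(v_j+w_j)(v_l+w_l)}\right),\qquad U=(I-K)^{-1}(I+K),\qquad A=VU^T\Gamma UV^T.$$

*Then $A\in\mathcal M_\alpha$, and $\|A-T\|_F\le(1+4\sqrt2)\|Z-T\|_F$ for all $Z\in\mathcal M_\alpha$.*

**Proof** Let $Z\in\mathcal M_\alpha$ and $\theta=\|Z-T\|_F$. By (1), $\|\Gamma-\Lambda\|_F\le\theta$. Write $Z=VX^T\Gamma XV^T$ with $X=(x_{jl})$ orthogonal, and put $\mathbf u=X\mathbf v$. The matrix $(u_jx_{jl}v_l)$ has row sums $u_j^2$ and column sums $v_l^2$, so it satisfies the constraints. Therefore the minimum in (11) is finite and attained, and

$$\mathcal E(P)^{1/2}\le\|\Lambda X-X\Lambda\|_F\le\|\Gamma X-X\Lambda\|_F+\|\Gamma-\Lambda\|_F\le2\theta.$$

The matrix $K$ is skew-symmetric, so $U$ is orthogonal. The row and column sums of $P$ give $K(\mathbf v+\mathbf w)=\mathbf w-\mathbf v$, which is the same as $U\mathbf v=\mathbf w$. Hence $\mathbf e_1^TA^l\mathbf e_1=\sum_j\nu_j\alpha_j^l$, and $A\in\mathcal M_\alpha$.

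Since $w_j^2v_l^2+w_l^2v_j^2\le(v_j+w_j)^2(v_l+w_l)^2$, the Cauchy–Schwarz inequality gives, for $j\ne l$,

$$K_{jl}^2\le\frac{p_{jl}^2}{\nu_jv_l^2}+\frac{p_{lj}^2}{\nu_lv_j^2}.$$

So $\|\Lambda K-K\Lambda\|_F^2\le2\mathcal E(P)$. From $U=2(I-K)^{-1}-I$ we get

$$\Lambda U-U\Lambda=2(I-K)^{-1}(\Lambda K-K\Lambda)(I-K)^{-1},$$

and $\|(I-K)^{-1}\|_2\le1$. Consequently

$$\|A-T\|_F=\|\Gamma U-U\Lambda\|_F\le\theta+2\sqrt{2\mathcal E(P)}\le(1+4\sqrt2)\theta.\qquad■$$

## 8 A nearly closest symmetric generalized doubly stochastic matrix which is $M_1,\dots,M_k$

Now let $T$ be any real $n\times n$ matrix, with $n\ge2$. Following [10], say that $A$ is $M_j$ if $\mathbf e_1^TA^j\mathbf e_1=\mathbf e_1^TT^j\mathbf e_1$. We use the orthogonal matrix $Q$ of [10] with its columns reordered. Its last column is $\mathbf e/\sqrt n$, and its first is the normalized projection of $\mathbf e_1$ onto $\mathbf e^\perp$, so that

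$$Q^T\mathbf e_1=\sqrt{1-1/n}\;\mathbf e_1+\sqrt{1/n}\;\mathbf e_n.$$

Let $T_1$ be the leading $(n-1)\times(n-1)$ block of $\frac12Q^T(T+T^T)Q$. Define $\mathcal M\subset\mathcal S_{n-1}$ by the moments

$$s_j=\frac{n\,\mathbf e_1^TT^j\mathbf e_1-1}{n-1},\qquad j=1,\dots,k.$$

**Corollary 9** *Suppose that $T_1$ is cyclic, and that some symmetric generalized doubly stochastic matrix is $M_1,\dots,M_k$. Let $A_1\in\mathcal M$ be the matrix obtained from $T_1$ by Corollary 6, or $A_1=T_1$ if $T_1\in\mathcal M$. Then $A=Q(A_1\oplus1)Q^T$ is symmetric, generalized doubly stochastic and $M_1,\dots,M_k$, and*

$$\|A-T\|_F\le(k+1)\|Z-T\|_F$$

*for every $Z$ with these properties. If the eigenvalues are prescribed as well, and some such $Z$ has them, then taking $A_1$ from Theorem 8 gives the factor $1+4\sqrt2$ among the matrices with those eigenvalues.*

**Proof** A symmetric $Z$ satisfies $Z\mathbf e=\mathbf e$ exactly when $Z=Q(Z_1\oplus1)Q^T$ with $Z_1\in\mathcal S_{n-1}$. Then

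$$\mathbf e_1^TZ^j\mathbf e_1=\left(1-\frac1n\right)\mathbf e_1^TZ_1^j\mathbf e_1+\frac1n,$$

so $Z$ is $M_1,\dots,M_k$ exactly when $Z_1\in\mathcal M$. The eigenvalues of $Z$ are those of $Z_1$ together with $1$. Finally, symmetric and skew-symmetric matrices are orthogonal in the Frobenius inner product, so $\|Z-T\|_F^2=\|Z_1-T_1\|_F^2+c$ with $c\ge0$ independent of $Z_1$. Adding $c$ cannot worsen an approximation factor. ■

If $T_1$ is not cyclic, we may replace it by a cyclic matrix at Frobenius distance less than $\eta$. By the triangle inequality this adds at most $(k+2)\eta$ to the first bound and $8\eta$ to the second.
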